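\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Continuous-time Mean-Variance Portfolio Selection with Hidden Gaussian Factors: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers an investor who sees only asset prices and wants to reach a given mean terminal wealth with least variance, when mean returns are affine in hidden Gaussian factors. Pang, Ni, Li and Yiu (arXiv:1302.6669) stated formulas for the efficient strategy and the efficient frontier. Their theorem is false as printed. We correct it and prove the corrected formulas by one application of It\^o's formula and one orthogonality relation. We assume a bounded deterministic interest rate, a bounded, uniformly nondegenerate deterministic volatility, excess returns that are not identically zero, and a target above the riskless return. An efficient square-integrable portfolio then exists exactly when a matrix obtained from two linear backward ordinary differential equations stays invertible and an explicit Gaussian integral is finite. Both conditions hold for short horizons, and for all horizons if the factor noise is independent of the price noise. In general either can fail.
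\end{abstract}

\section{Introduction}

In the portfolio theory of Markowitz \cite{Markowitz}, an investor fixes the mean of the terminal wealth and makes its variance as small as possible. The least variance, as a function of the mean, is the efficient frontier.

Two methods carry this problem to dynamic markets. The first embeds it in a linear-quadratic control problem; see \cite{LiNg} for discrete time, \cite{ZhouLi} for continuous time, and \cite{LimZhou} for bounded random coefficients. For unbounded coefficients, \cite[Theorem 3.1]{AMP} obtains the optimal feedback from a Riccati backward stochastic differential equation (BSDE), under an exponential moment condition. The second is the martingale method \cite{BP98,BJPZ}, which shows that the best terminal wealth is affine in the pricing density and then replicates it.

In the model of Bielecki and Pliska \cite{BieleckiPliska}, mean returns depend on Gaussian economic factors. If only prices are observed, the factors must be filtered. Xiong and Zhou \cite{XiongZhou} treat mean-variance selection under such partial information and obtain the portfolio from a BSDE. For a constant unknown drift, the replication is carried out by Malliavin calculus in \cite{XXZ} and by a Gaussian convolution in \cite{BM}. For an observed Ornstein--Uhlenbeck drift, \cite{PH} extends the Clark--Haussmann formula for this purpose. Pang, Ni, Li and Yiu \cite{PNLY} study hidden Gaussian factors, and their main theorem (Theorem 4.1 there) states an explicit feedback and the frontier. Their argument goes through a Hamilton--Jacobi--Bellman (HJB) equation, two successive guesses for its solution, feasibility results from \cite{XiongZhou}, and Lagrange duality.

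This paper gives a short proof of that theorem in corrected form. A correction is unavoidable: the printed equation for the feedback gain and the printed multiplier are wrong, and an efficient strategy need not exist (Remark \ref{rem:compare} and Example \ref{ex}). Our comments refer to the 2013 arXiv version. We keep its model, with any dimensions, correlations and horizon, and its class of admissible portfolios. Under the boundedness and nondegeneracy assumptions of Section 2, we prove the corrected formulas in every case in which an efficient strategy exists, and we identify those cases.

The proof runs as follows. After a constant coordinate is appended to the filter, It\^o's formula for a single quadratic form shows that a linear feedback produces the terminal wealth $\bar x+\gamma^*(1-Z(T))$, where $\bar x$ is the target, $\gamma^*$ is a constant and $Z(T)$ is the pricing density. Any competitor differs from this wealth by a random variable orthogonal to $1$ and $Z(T)$, so its variance is larger. No HJB equation, BSDE, Malliavin derivative or duality theorem is needed. We use only the Kalman--Bucy filter and textbook stochastic calculus.

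Several ingredients are known. The orthogonality argument is that of the martingale method and of the Hansen--Jagannathan bound \cite{HJ}. Exponentials of quadratic forms, and their explosion at a finite horizon, appear in Kim and Omberg \cite{KO}; see \cite{Brendle} for hidden drifts. Our identity \eqref{identity} is an explicit case of the factorization of the variance-optimal density by \v Cern\'y and Kallsen \cite{CK}, and the corrected formulas have the form given by \cite[Theorem 3.1]{AMP}. What we add is the direct route through this identity and, for the present model, an exact existence criterion in place of a sufficient moment condition.

Section 2 sets up the model and an auxiliary replication problem, which Section 3 solves. Section 4 proves the main theorem and its converse. Section 5 gives a deterministic test of admissibility and an example, and Section 6 concludes.

\section{Mean-Variance Model}

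Fix $T>0$ and an $(n+m)$-dimensional Brownian motion $W$ on a complete probability space $(\Omega,\mathcal F,P)$. A bond pays interest at rate $r(t)$. The vector $S$ of $m$ positive stock prices and the vector $y$ of $n$ factors satisfy
\[
dS=\diag(S)\big[(a+Ay)\,dt+\sigma(t)\,dW\big],\qquad dy=(d+Dy)\,dt+\Lambda\,dW .
\]
Here $a,A,d,D,\Lambda$ are constant, and $r$, $\sigma$, $S(0)$ and $y(0)=y_0$ are deterministic. The investor's information is the augmented filtration $(\mathcal G_t)$ generated by $S$. Write $\Gamma=\sigma\sigma^\top$, $\Sigma=\Gamma^{1/2}$ and $b=a-r\mathbf 1$, where $\mathbf 1$ is the column of ones.

\medskip
\emph{Assumption (PD).} $\Gamma$ is positive definite, and $r$, $\sigma$, $\Gamma^{-1}$ are measurable and bounded on $[0,T]$.

\begin{remark}
In \cite{PNLY} positive definiteness is assumed, and the regularity needed for filtering is left implicit. The bounds are automatic if $r$ and $\sigma$ are continuous.
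\end{remark}

If $\pi(t)\in\mathbb R^m$ lists the amounts held in the stocks, the wealth satisfies
\begin{equation}\label{wealth}
dX=rX\,dt+\pi^\top\Sigma\,dw,\quad X(0)=x_0,\qquad dw:=\Sigma^{-1}\big[(b+Ay)\,dt+\sigma\,dW\big],
\end{equation}
with $w(0)=0$. Since $d\log S-\Sigma\,dw$ is deterministic, $w$ also generates $(\mathcal G_t)$.

\begin{definition}
A portfolio $\pi$ is \emph{admissible}, written $\pi\in\Pi$, if it is $(\mathcal G_t)$-progressively measurable and $E\int_0^T|\pi|^2dt<\infty$. Given a target $\bar x$, an \emph{efficient strategy} is a solution of the problem
\begin{equation}\label{MV}
\text{minimize }\Var X(T)\quad\text{subject to}\quad \pi\in\Pi,\ \ EX(T)=\bar x .
\end{equation}
\end{definition}

Put $R(t)=\exp\int_t^Tr\,ds$ and $\Delta=\bar x-R(0)x_0$. In terms of $\tilde X=RX$ and $\psi=R\Sigma\pi$, equation \eqref{wealth} reads
\begin{equation}\label{forward}
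\tilde X(t)=\bar x-\Delta+\int_0^t\psi^\top dw,\qquad \tilde X(T)=X(T),
\end{equation}
and $\pi$ is square-integrable if and only if $\psi$ is.

We recall the Kalman--Bucy filter \cite[Theorem 10.3]{LS}. Let $\hat y(t)=E[y(t)\mid\mathcal G_t]$. The innovation $v=w-\int\Sigma^{-1}(b+A\hat y)\,dt$ is a $(\mathcal G_t)$-Brownian motion, and
\begin{gather*}
d\hat y=(d+D\hat y)\,dt+\kappa\Sigma^{-1}dv,\qquad \hat y(0)=y_0,\qquad \kappa=\Lambda\sigma^\top+\beta A^\top,\\
\dot\beta=D\beta+\beta D^\top+\Lambda\Lambda^\top-\kappa\Gamma^{-1}\kappa^\top,\qquad\beta(0)=0,
\end{gather*}
where the last equation has a unique solution on $[0,T]$. To remove the constant terms, set
\[
\eta=\begin{pmatrix}\hat y\\1\end{pmatrix},\quad
C=\Sigma^{-1}\begin{pmatrix}A&b\end{pmatrix},\quad
K=\begin{pmatrix}\kappa\Sigma^{-1}\\0\end{pmatrix},\quad
F=\begin{pmatrix}D&d\\0&0\end{pmatrix}-KC .
\]
The three matrices are deterministic and bounded, and
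\begin{equation}\label{eta}
dw=C\eta\,dt+dv,\qquad d\eta=F\eta\,dt+K\,dw .
\end{equation}

The following standard lemma justifies our changes of measure.

\begin{lemma}\label{gauss}
Let $B$ be a Brownian motion and let $\phi$ be progressively measurable, with each $\phi(t)$ Gaussian and $\sup_{t\le T}E|\phi(t)|^2<\infty$. Then $\mathcal E=\exp\{-\int\phi^\top dB-\frac12\int|\phi|^2dt\}$ is a martingale on $[0,T]$. Moreover, there is $\delta>0$ such that $\mathcal E(t)/\mathcal E(s)\in L^2$ whenever $0<t-s\le\delta$.
\end{lemma}

\begin{proof}
Choose $\delta>0$ with $\sup_tEe^{6\delta|\phi(t)|^2}<\infty$. Jensen's inequality gives $E\exp(6\int_s^t|\phi|^2)<\infty$ for $t-s\le\delta$. So Novikov's condition holds on each interval of a finite partition, which makes $\mathcal E$ a martingale \cite[Corollary 3.5.14]{KS}. The Cauchy--Schwarz inequality gives
\[
\big(E[\mathcal E(t)^2/\mathcal E(s)^2]\big)^2\le Ee^{-4\int_s^t\phi^\top dB-8\int_s^t|\phi|^2}\cdot Ee^{6\int_s^t|\phi|^2},
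\]
and the first factor is at most $1$.
\end{proof}

Since $\eta$ is Gaussian, the lemma applies with $B=v$ and $\phi=C\eta$. Thus
\begin{equation}\label{Z}
Z(t)=\exp\Big\{-\int_0^t(C\eta)^\top dw+\frac12\int_0^t|C\eta|^2ds\Big\}
\end{equation}
is a $P$-martingale, and $dQ=Z(T)\,dP$ defines an equivalent probability on $\mathcal G_T$. Under $Q$, the process $w$ is a Brownian motion by Girsanov's theorem, so $\eta$ is again Gaussian by \eqref{eta}. Let
\[
N=E[Z(T)^2]=E^QZ(T)\in[1,\infty].
\]

As in \cite{PNLY}, we consider targets with $\Delta\ge0$. Two cases are trivial. If $\Delta=0$, then $\pi=0$ is efficient. If $N=1$, then $Z\equiv1$ and the excess return $b+A\hat y$ vanishes, so no target with $\Delta>0$ is feasible. We exclude both. The following assumption and (PD) are in force from now on.

\medskip
\emph{Assumption (NT).} $\Delta>0$ and $N>1$; the latter means that $b+A\hat y$ is not zero $dt\otimes dP$-almost everywhere.
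\medskip

Let $\alpha\in\mathbb R$ and let $L(t)$ be a bounded deterministic $m\times(n+1)$ matrix. Under the feedback $\psi=-(\tilde X-\alpha)L\eta$, equation \eqref{forward} has the unique solution
\begin{equation}\label{loop}
\tilde X=\alpha+(\bar x-\Delta-\alpha)z,\qquad\text{where}\quad dz=-z\,(L\eta)^\top dw,\quad z(0)=1 .
\end{equation}
Our \emph{auxiliary problem} is to choose $L$ so that $z(T)$ is a constant multiple of $Z(T)$.

\section{Feedback Policy for the Auxiliary Problem}

\subsection{Analysis of the backward equations}

Let $M=F-KC$. Define square matrices $\Phi,\Psi$ of order $n+1$ on $[0,T]$ by the linear equations
\begin{equation}\label{linear}
\begin{aligned}
\dot\Phi&=M\Phi+KK^\top\Psi,&\quad\Phi(T)&=I,\\
\dot\Psi&=-2C^\top C\Phi-M^\top\Psi,&\Psi(T)&=0 .
\end{aligned}
\end{equation}
On any interval $[s,T]$ where $\Phi$ is invertible, put
\[
H=\Psi\Phi^{-1},\qquad L=C-K^\top H .
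\]
This is the classical linearization of a Riccati equation. Differentiating $H$ gives
\begin{equation}\label{riccati}
\dot H+HM+M^\top H+HKK^\top H+2C^\top C=0,\qquad H(T)=0 .
\end{equation}
As $H^\top$ solves the same equation, $H$ is symmetric. Expanding $L^\top L$, we can therefore write \eqref{riccati} as
\begin{equation}\label{lyap}
\dot H+HF+F^\top H=-C^\top C-L^\top L .
\end{equation}
In particular $H\ge0$, by variation of constants.

\subsection{Replicating policy}

Where $H$ is defined, let
\[
u(t)=\frac12\eta(t)^\top H(t)\eta(t)+\frac12\int_t^T\tr(K^\top HK)\,ds .
\]

\begin{theorem}\label{thm:aux}
If $\Phi$ is invertible on $[0,T]$, then $N=e^{u(0)}<\infty$, the process $z$ in \eqref{loop} is a $Q$-martingale, and
\begin{equation}\label{identity}
z(t)=e^{u(t)}Z(t)/N;\qquad\text{in particular}\quad z(T)=Z(T)/N .
\end{equation}
Conversely, if $N<\infty$, then $\Phi$ is invertible on $[0,T]$.
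\end{theorem}

\begin{proof}
Let $\Phi$ be invertible on $[s,T]$, and start $z$ from $z(s)=1$. By Lemma \ref{gauss} under $Q$, it is a $Q$-martingale. It\^o's formula, with \eqref{eta}, \eqref{lyap} and $K^\top H=C-L$, gives
\[
du=(C\eta-L\eta)^\top dw-\tfrac12\big(|C\eta|^2+|L\eta|^2\big)dt=d\log z-d\log Z .
\]
Hence $z(t)=e^{u(t)-u(s)}Z(t)/Z(s)$. Since $u(T)=0$, we get
\begin{equation}\label{Ns}
N=E^QZ(T)=E^Q\big[e^{u(s)}Z(s)z(T)\big]=E^Q\big[e^{u(s)}Z(s)\big].
\end{equation}
Taking $s=0$ proves the first assertion.

Now let $N<\infty$. As $H\ge0$ and $E^QZ(s)=E[Z(s)^2]\ge1$, equation \eqref{Ns} gives $\int_s^T\tr(K^\top HK)\,dt\le2\log N$. Liouville's formula for $\dot\Phi=(M+KK^\top H)\Phi$ then yields
\[
\det\Phi(s)\ge N^{-2}\exp\Big\{-\int_0^T|\tr M|\,dt\Big\}.
\]
If $\det\Phi$ had a zero in $[0,T]$, letting $s$ decrease to the largest one would contradict this bound.
\end{proof}

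\section{Efficient Frontier}

We first show that admissible portfolios satisfy the budget constraint under $Q$.

\begin{lemma}\label{budget}
Let $\pi\in\Pi$ and $s<t$, and suppose that $Z(t)/Z(s)\in L^2(P)$. Then $(\tilde X-\tilde X(s))/Z(s)$ is a $Q$-martingale on $[s,t]$. In particular, if $N<\infty$, then $\tilde X$ is a $Q$-martingale on $[0,T]$.
\end{lemma}

\begin{proof}
The process is a local $Q$-martingale by \eqref{forward}. By the Cauchy--Schwarz inequality,
\[
E^Q\Big[\frac1{Z(s)}\Big(\int_s^t|\psi|^2\Big)^{1/2}\Big]=E\Big[\frac{Z(t)}{Z(s)}\Big(\int_s^t|\psi|^2\Big)^{1/2}\Big]<\infty .
\]
So its supremum is $Q$-integrable, by the Burkholder--Davis--Gundy inequality.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Suppose that $\Phi$ is invertible on $[0,T]$, so that $N=e^{u(0)}$. Let $\begin{pmatrix}G&q\end{pmatrix}$ be the first $n$ rows of $-H$, with $G$ of size $n\times n$, and let $\gamma^*=\Delta/(N-1)$. The feedback
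\begin{equation}\label{pistar}
\pi^*=-\Gamma^{-1}\Big[b+\kappa^\top q+(A+\kappa^\top G)\hat y\Big]\Big(X^*-(\bar x+\gamma^*)e^{-\int_t^Tr\,ds}\Big)
\end{equation}
generates a wealth process $X^*$ with $EX^*(T)=\bar x$ and
\begin{equation}\label{frontier}
\Var X^*(T)=\frac{\big(\bar x-x_0e^{\int_0^Tr\,ds}\big)^2}{N-1}.
\end{equation}
Every $\pi\in\Pi$ with $EX(T)=\bar x$ satisfies
\begin{equation}\label{pyth}
\Var X(T)=\Var X^*(T)+E\big[(X(T)-X^*(T))^2\big],
\end{equation}
and the last term vanishes only if $\pi=\pi^*$ almost everywhere. Thus, if $\pi^*\in\Pi$, it is the unique efficient strategy and \eqref{frontier} is the efficient frontier.
\end{theorem}

\begin{proof}
The square bracket in \eqref{pistar} equals $\Sigma L\eta$. So \eqref{pistar} is the feedback in \eqref{loop} with $\alpha=\bar x+\gamma^*$. Since $\Delta+\gamma^*=N\gamma^*$, we have $\tilde X^*=\bar x+\gamma^*(1-Nz)$. By Theorem \ref{thm:aux}, this is a $Q$-martingale and
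\[
X^*(T)=\bar x+\gamma^*\big(1-Z(T)\big).
\]
As $Z(T)$ has mean $1$ and variance $N-1$, the mean and variance of $X^*(T)$ are as stated.

Let $\pi\in\Pi$ have $EX(T)=\bar x$. We may assume $X(T)\in L^2(P)$, since otherwise both sides of \eqref{pyth} are infinite. By Lemma \ref{budget}, $\tilde X-\tilde X^*$ is a $Q$-martingale starting at $0$. Hence $X(T)-X^*(T)$ has mean zero under both $P$ and $Q$. It is therefore orthogonal in $L^2(P)$ to $1-Z(T)$, which gives \eqref{pyth}. If it vanishes, so does the martingale $\tilde X-\tilde X^*$, and then $\pi=\pi^*$ almost everywhere.
\end{proof}

The next theorem shows that the two conditions in Theorem \ref{main} exclude no case in which \eqref{MV} has a solution. It also shows that the frontier formula needs neither of them.

\begin{theorem}\label{converse}
Problem \eqref{MV} is feasible, and its infimum is $\Delta^2/(N-1)$, read as $0$ if $N=\infty$. An efficient strategy exists if and only if $\Phi$ is invertible on $[0,T]$ and $\pi^*\in\Pi$.
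\end{theorem}

\begin{proof}
Theorems \ref{thm:aux} and \ref{main} give the lower bound when $N<\infty$, and it is trivial otherwise. For the upper bound, let $\zeta=\min(Z(T),k)$. Then $\Var\zeta\to N-1$ as $k\to\infty$, so $\Var\zeta>0$ for large $k$. The bounded variable $g=E^Q\zeta-\zeta$ satisfies
\[
Eg=E[Z(T)(\zeta-E\zeta)]=\Var\zeta+(k-E\zeta)\,E(Z(T)-k)^+\ge\Var\zeta .
\]
By martingale representation under $Q$, we have $g=\int_0^T\phi^\top dw$ with $E^Q\int_0^T|\phi|^2dt<\infty$. Let $\tau_j=T\wedge\inf\{t:\int_0^t|\phi|^2\ge j\}$ and $g_j=\int_0^{\tau_j}\phi^\top dw=E^Q[g\mid\mathcal G_{\tau_j}]$. Then $g_j\to g$ boundedly and almost surely. For large $j$, the choice $\psi=(\Delta/Eg_j)\,\phi1_{[0,\tau_j]}$ is admissible and meets the target. Its variance satisfies
\[
\frac{\Delta^2\Var g_j}{(Eg_j)^2}\longrightarrow\frac{\Delta^2\Var\zeta}{(Eg)^2}\le\frac{\Delta^2}{\Var\zeta}.
\]
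Letting $k\to\infty$ proves the first assertion.

Next, no feasible portfolio has variance zero. Take $\delta$ from Lemma \ref{gauss} for $Z$. If $\tilde X(t)=\bar x$ almost surely and $0<t-s\le\delta$, the martingale in Lemma \ref{budget} starts at $0$ and has a $\mathcal G_s$-measurable final value, so $\tilde X(s)=\bar x$. From $X(T)=\bar x$, finitely many such steps would give $\tilde X(0)=\bar x$, contrary to $\Delta>0$.

So if $\pi$ is efficient, the infimum is positive and $N<\infty$. Then $\Phi$ is invertible by Theorem \ref{thm:aux}, and \eqref{pyth} forces $\pi^*=\pi\in\Pi$. The other implication is Theorem \ref{main}.
\end{proof}

\begin{remark}\label{rem:compare}
We put the result in the notation of \cite[Theorem 4.1]{PNLY} and list the corrections.

(a) The feedback \eqref{pistar} has exactly the form stated there, but $G$ and $q$ differ. With $\hat D=D-2\kappa\Gamma^{-1}A$, the blocks of \eqref{riccati} give $G(T)=0$, $q(T)=0$ and
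\begin{gather*}
\dot G+G\hat D+\hat D^\top G-G\kappa\Gamma^{-1}\kappa^\top G-2A^\top\Gamma^{-1}A=0,\\
\dot q+(\hat D^\top-G\kappa\Gamma^{-1}\kappa^\top)q+G(d-2\kappa\Gamma^{-1}b)-2A^\top\Gamma^{-1}b=0 .
\end{gather*}
The equation for $G$ in \cite{PNLY} is linear. Its quadratic term cancels because the trace term is doubled when the first guess is inserted in the HJB equation. In addition, the gradient of $\hat y^\top G\hat y$ is taken there to be $G\hat y$.

(b) Define
\[
\xi_T=\log\big(R(0)z(T)\big)=\int_0^T\Big(r-(C\eta)^\top L\eta-\tfrac12|L\eta|^2\Big)dt-\int_0^T(L\eta)^\top dv .
\]
This is the expression in \cite{PNLY} with the sign of the stochastic integral reversed. By \eqref{identity}, $Ee^{2\xi_T}=R(0)^2/N$. Hence
\[
\gamma^*=\frac{\Delta\,Ee^{2\xi_T}}{R(0)^2-Ee^{2\xi_T}},\qquad
\Var X^*(T)=\Big(x_0-\frac{\bar x+\gamma^*}{R(0)}\Big)^2Ee^{2\xi_T}-\gamma^{*2}.
\]
The printed frontier is one half of the second expression. The printed multiplier has denominator $R(0)^2Ee^{2\xi_T}-1$, and so has the wrong sign already when $A=0$ and $r=0$.

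(c) Admissibility of the feedback is inferred in \cite{PNLY} from adaptedness alone. Example \ref{ex} shows that it can fail.
\end{remark}

\section{Admissibility of the Feedback}

The condition $\pi^*\in\Pi$ can also be read from \eqref{linear}.

\begin{proposition}\label{test}
{\rm(i)} Let $\Phi$ be invertible on $[0,T]$. Let $\chi_t$ be a Gaussian vector with mean $\Phi(t)\Phi(0)^{-1}\eta(0)$ and covariance
\[
\Theta(t)=\Phi(t)\Big(\int_0^t(\Phi^{-1}K)(\Phi^{-1}K)^\top ds\Big)\Phi(t)^\top .
\]
Then $\pi^*\in\Pi$ if and only if
\begin{equation}\label{integral}
\int_0^TE\Big[|L(t)\chi_t|^2\exp\big(\tfrac12\chi_t^\top H(t)\chi_t\big)\Big]dt<\infty .
\end{equation}
This holds if, for every $t\in[0,T]$, all eigenvalues of $\Theta(t)H(t)$ are less than $1$.

{\rm(ii)} If $T$ is small enough, or if $\Lambda\sigma^\top\equiv0$ and $T$ is arbitrary, then $\Phi$ is invertible on $[0,T]$ and $\pi^*\in\Pi$.
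\end{proposition}

\begin{proof}
(i) We have $\psi^*=N\gamma^*zL\eta$. Let $d\hat P=z(T)\,dQ$. By \eqref{identity}, at each time $t$,
\[
E\big[z^2|L\eta|^2\big]=E^{\hat P}\big[(z/Z)|L\eta|^2\big]=N^{-1}E^{\hat P}\big[e^{u}|L\eta|^2\big].
\]
Under $\hat P$, the process $\hat w=w+\int L\eta\,dt$ is a Brownian motion, and $d\eta=(M+KK^\top H)\eta\,dt+K\,d\hat w$. This equation has fundamental matrix $\Phi$, so $\eta(t)$ has the law of $\chi_t$. The trace term in $u$ is bounded, and the criterion follows. Under the eigenvalue condition, continuity keeps the eigenvalues away from $1$, so the integrand in \eqref{integral} is bounded.

(ii) As $T\to0$, the matrices $\Phi-I$, $H$ and $\Theta$ tend to $0$ uniformly, and (i) applies.

Now let $\Lambda\sigma^\top\equiv0$. Then $\vartheta=\Sigma^{-1}(b+Ay)$ is independent of the Brownian motion $w-\int\vartheta\,dt$. Let $\nu$ be the law of the path $\vartheta$, and let $\bar\vartheta(t)=E\vartheta(t)$. Conditioning on $\vartheta$, the Cameron--Martin formula and Jensen's inequality give
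\[
\frac1{Z(T)}=\frac{dP}{dQ}=\int e^{\int_0^Th^\top dw-\frac12\int_0^T|h|^2dt}\,\nu(dh)\ge c\,e^{\int_0^T\bar\vartheta^\top dw}
\]
for a constant $c>0$. (For a constant drift, a similar lower bound is used in \cite[Section 2.2]{BM}.) Hence $N=E^QZ(T)<\infty$, so $\Phi$ is invertible, and
\[
Nz(t)=E^Q[Z(T)\mid\mathcal G_t]\le c'e^{-\int_0^t\bar\vartheta^\top dw}.
\]
Under $P$, this exponent and $L\eta$ are Gaussian with bounded means and variances. So $E|\psi^*(t)|^2$ is bounded.
\end{proof}

\begin{example}\label{ex}
Take $m=n=1$, $r=a=d=y_0=0$, $A=1$, $D=-2$, $\sigma=(1,0)$ and $\Lambda=(-1,0)$. Then $\beta=0$, $\kappa=-1$ and $M=0$. With $\omega=\sqrt2\,T$ and $\tau=\sqrt2\,(T-t)$,
\[
\Phi=\diag(\cos\tau,1),\qquad H=\diag(\sqrt2\tan\tau,0),\qquad L=(1+\sqrt2\tan\tau,\ 0).
\]
Thus $\Phi$ is invertible on $[0,T]$ exactly when $\omega<\pi/2$. In that case $N=(\cos\omega)^{-1/2}$, and
\[
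\lambda(t):=\Theta_{11}(t)H_{11}(t)=\frac{\sin\tau\,\sin(\omega-\tau)}{\cos\omega}
\]
has its maximum $(1-\cos\omega)/(2\cos\omega)$ at $t=T/2$. The integrand in \eqref{integral} is $(1+H_{11})^2\Theta_{11}(1-\lambda)^{-3/2}$ where $\lambda<1$, and is infinite elsewhere. When $\cos\omega=1/3$, it has a singularity of order $|t-T/2|^{-3}$. So \eqref{integral} holds exactly when $\cos\omega>1/3$. By Theorems \ref{main} and \ref{converse} there are three cases.
\begin{enumerate}
\item If $\omega<\arccos\frac13$, the unique efficient strategy is \eqref{pistar} with $q=0$ and $G=-\sqrt2\tan\tau$. The equation printed in \cite[Theorem 3.1]{PNLY} gives instead $G=(1-e^{6(T-t)})/6$.
\item If $\arccos\frac13\le\omega<\pi/2$, the infimum is the positive number \eqref{frontier}, but no admissible portfolio attains it.
\item If $\omega\ge\pi/2$, the infimum is $0$ and is not attained.
\end{enumerate}
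\end{example}

\section{Concluding Remarks}

Under (PD) and (NT), the forward filter equation and the two linear backward equations \eqref{linear} determine the frontier, decide whether an efficient strategy exists, and give it when it does. In this sense the reduction announced in \cite{PNLY} survives the correction. The two failures in Example \ref{ex} are instances of known phenomena. Spaces of terminal gains need not be closed in $L^2$ \cite{DMSSS}, and a continuous market without a square-integrable pricing density admits $L^2$ free lunches \cite[Proposition 3.4]{CC}.

\end{document}
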